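# DEPTH BUYS ONLY A CONSTANT: SOFT STRUCTURAL ENTROPY ROUNDS TO AN ENCODING TREE WITH BOUNDED LOSS AT EVERY HEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentiable structural-entropy (SE) methods such as LSEnet and ASIL learn a hierarchy by composing soft assignment matrices and inserting the resulting volumes and cuts into the discrete formula. This *plug-in* can score below every encoding tree, and extra levels lower its value even at uninformative assignments. We ask how large the error can become, and prove that it is bounded by an absolute constant. For every weighted graph, every height, all widths and every soft assignment, sampling one parent per node gives a tree whose expected SE exceeds the plug-in by $O(1)$ bits. No closeness to a hard assignment is assumed. Hence the soft and discrete optima differ by $O(1)$ bits at all heights simultaneously. For height $L$ we also give the explicit bound $\log_2(2L-1)$. The constant is at least $1.12$ bits, and no multiplicative guarantee exists. The proof rests on an exact inequality for two independent walkers in a layered Markov chain: once they have met, no pattern of splitting and merging earns more than staying together.

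## 1 INTRODUCTION

Structural entropy (Li and Pan, 2016) scores a hierarchy by how well it compresses a random walk. LSEnet and ASIL (Sun et al., 2024; 2025) make the score differentiable by replacing each level of the tree with a row-stochastic matrix. Their approximation theorems assume nearly binary assignments. Anonymous (2027) showed that the relaxation need not prefer such assignments. At two levels a soft assignment can beat every partition, and with more levels the uniform assignment scores lower still, on every graph. That paper leaves tightness beyond two levels open.

Hierarchies are the purpose of SE, and they bring a new difficulty. A soft parent can have less volume than its child, so individual terms of the objective can be negative. A soft tree can shrink and regrow its modules arbitrarily often. If each cycle earned a small reward, a deep model could lower its loss indefinitely without learning anything about the graph. We show that this cannot happen. Our contributions:

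1. **A constant gap at every height** (Theorem 1). Independent rounding loses $O(1)$ bits against the plug-in and increases neither the height nor the widths.
2. **Splitting never pays** (Theorem 2). This inequality has no error term, so nothing accumulates over levels.
3. **Explicit bounds** (Theorem 3, Example 1). The loss is at most $\log_2(2L-1)$ bits at height $L$, and it exceeds $1.12$ bits on some deep soft trees.

**The answer in brief.** Up to a universal additive constant, every soft SE value is achieved by a real encoding tree, and that tree can be sampled from the model.

## 2 PRELIMINARIES

Let $A$ be symmetric and nonnegative, with zero diagonal and positive degrees $d_i=\sum_jA_{ij}$, scaled so that $\sum_id_i=1$. Put $H_1=-\sum_i d_i\ln d_i$. Formulas are in nats. The letter $C$ denotes absolute constants, and *dyadic* means belonging to $\{1,\frac12,\frac14,\dots\}$.

A *soft tree* of height $L$ has levels $0,\dots,L$. Level $0$ consists of the vertices, or *leaves*, and level $L$ is a single root. Each non-root node $a$ has a probability vector $(S_{ab})_b$ on the next level. A *walker* moves upward according to $S$. It is *stationary* if it starts from the distribution $d$. Let $s^c_a$ be the probability that a walker started at $c$ visits $a$. Soft volumes and cuts are
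$$V_a=\sum_id_is^i_a,\qquad g_a=V_a-\sum_{ij}A_{ij}s^i_as^j_a\ \ge0 .$$
Nodes of volume zero are deleted.

**Definition 1 (plug-in).** $H_{\rm bil}(S)=\sum_{a\ne\rm root}g_a\sum_bS_{ab}\ln(V_b/V_a)$.

At one-hot $S$ this is the SE $H(T)$ of the corresponding tree $T$. At $L=2$ it is the plug-in of Anonymous (2027). The multi-level objectives of that paper, of LSEnet and of ASIL use $\ln\sum_bS_{ab}V_b$ in place of $\sum_bS_{ab}\ln V_b$. By Jensen's inequality they are at least $H_{\rm bil}$, so our guarantees cover them too.

**Definition 2 (multilinear extension).** A *rounding* is the random tree $T$ in which each node $a$ independently draws its parent from $S_a$. Let $W(a)$ be the total degree of the leaves under $a$ in $T$. Set $H_{\rm mul}(S)=\mathbb E\,H(T)$.

The *capacity* $\mathrm{cap}(\mathcal X)$ of a node set is the probability that a stationary walker visits it. For a walker $X$, let $M_l=M^X_l$ be the capacity of its path up to level $l$, with $M_l=0$ before its start. Put $\Delta M_l=M_l-M_{l-1}$. Then $\Delta M_l\le V_{X_l}\le M_l$.

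For independent walkers $X,Y$ started on the same level, $\tau$ is the first level at which they meet. When both start at $c$, define their *gain*
$$\Gamma(c)=\mathbb E\sum_l\mathbf 1[X_l=Y_l]\ln\frac{V_{X_{l+1}}}{V_{X_l}}=\sum_{a,b}(s^c_a)^2S_{ab}\ln\frac{V_b}{V_a}.$$

**Lemma 1 (first-meeting form).** *Draw $(i,j)\sim A$, independent walkers $X,Y$ from $i,j$, and an independent rounding $T_0$. Let $W^*$ be the total degree of the leaves whose $T_0$-path meets $X$ or $Y$ by level $\tau$. Then*
$$H_{\rm mul}(S)-H_{\rm bil}(S)=\mathbb E\,[\ln W^*+\Gamma(X_\tau)].$$

*Proof.* The cut $g_a$ is the probability that $X$ visits $a$ and $Y$ does not. Telescoping and the Markov property give $H_{\rm bil}=H_1-\mathbb E\,\Gamma(X_\tau)$. For a hard tree this reads $H(T)=H_1+\sum_{ij}A_{ij}\ln W(i\vee j)$, where $i\vee j$ is the lowest common ancestor. Overwrite the parents of $T_0$ along $X$, and along $Y$ below level $\tau$. The result is distributed as a rounding, and in it $W(i\vee j)=W^*$. □

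Let $M^{X|Y}_l$ be the probability, given $X$ and $Y$, that a stationary walker meets $X$ by level $l$ without having met $Y$ earlier. The union of the two paths up to level $l$ has capacity at most $M^{X|Y}_l+M^{Y|X}_l$.

**Lemma 2 (splicing).** $\mathbb E[M_l;\,X_l=b]\le V_b$ *and* $\mathbb E[M^{X|Y}_l;\,\tau=l\mid Y]\le\Delta M^Y_l$.

*Proof.* Follow an independent stationary walker until it meets $X$, and follow $X$ afterwards. The spliced path is a stationary walker independent of $Y$. On the first event being measured, it visits $b$. On the second, it first meets $Y$ at level $l$. □

## 3 TIGHTNESS AT EVERY HEIGHT

**Theorem 1 (constant gap).** *There is an absolute constant $C$ such that $H_{\rm mul}(S)\le H_{\rm bil}(S)+C$ for every graph and every soft tree $S$.*

**Corollary 1.** *Fix any height and any widths, and let $H^*$ be the least SE of an encoding tree within these limits. Then $H^*-C\le\inf_SH_{\rm bil}(S)\le H^*$. The same holds for the LSEnet objective. In particular, the ratio of the soft and hard optima tends to $1$ whenever $H^*\to\infty$.*

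**Theorem 2 (splitting never pays).** $\Gamma(c)\le\ln(1/V_c)$ *for every node $c$.*

Equality holds in every hard tree. We prove Theorem 2 in §4 and Theorem 1 in §6.

**Theorem 3 (explicit bound).** $H_{\rm mul}(S)\le H_{\rm bil}(S)+\ln(2L-1)$.

*Proof.* By Lemma 1, Theorem 2 and Jensen's inequality, the loss is at most $\ln\mathbb E[W^*/V_{X_\tau}]$. Given the walkers, the mean of $W^*$ is the capacity of their union. By Lemma 2, each level $1\le l<L$ contributes at most $2$ to the expectation. The root contributes at most $1$. □

**Example 1 (one edge).** Every tree on one edge has SE $\ln2$. Uniform rows with widths $k,k-1,\dots,1$ give
$$H_{\rm bil}=\ln2-\sum_{j=2}^k\frac1j\ln\frac j{j-1},$$
a case of the floor formula of Anonymous (2027). The terms up to $j=10$ sum to more than $0.69$, and the infinite tail exceeds $\sum_{j>10}j^{-2}>0.09$. So the constant in Theorem 1 exceeds $0.78$ nats, which is more than $1.12$ bits. The soft value also becomes negative, which rules out a multiplicative guarantee.

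**Reading the proof.** By Theorem 2, a large loss requires the two ends of an edge to meet at a node whose soft volume is far below its rounded volume. Section 4 bounds the gain at such a node by a reward earned at small volumes, minus a penalty for later softness. Section 5 shows that large rewards are rare at each scale, and that a small penalty leaves few scales at which they can occur. Section 6 sums over edges.

## 4 THE GAIN AFTER A MEETING

Fix $c$. Call $s_a=s_a^c$ the *mass* of $a$ and $r_a=s_a/V_a$ its *density*. For a threshold $t\in(0,1)$, call $a$ *big* if $V_a>t$ and *small* otherwise. For one step between consecutive levels put
$$\gamma_t=\sum_{a,b}s_a^2S_{ab}\big(\mathbf 1[b\text{ big}]-\mathbf 1[a\text{ big}]\big).$$
Let $\Gamma_t$ be the sum of $\gamma_t$ over all steps. Then $\Gamma(c)=\int_0^1\Gamma_t\,dt/t$.

### 4.1 A POTENTIAL FOR EACH THRESHOLD

Order each level by nonincreasing density, and let $\mu_a$ be the volume preceding $a$. The first $t$ units of volume contain the fraction $\alpha_a=\min\{1,(t-\mu_a)_+/V_a\}$ of $a$, and carry mass $I(t)=\sum_a\alpha_as_a$. The *boundary node* is the node with $\mu_a\le t<\mu_a+V_a$. All nodes preceding it are small.

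Put $h(\vartheta)=\sum_aV_a(r_a-\vartheta)_+$ and $\phi_\vartheta(r)=r^2-(r-\vartheta)_+^2$. The function $\phi_\vartheta$ is convex. Define
$$U=\min_{\vartheta\ge0}\Big[h(\vartheta)^2+t\sum_aV_a\phi_\vartheta(r_a)\Big]-t\sum_{a\text{ big}}V_ar_a^2. \tag{1}$$
The bracket has derivative $2h(\vartheta)\,(t-\mathrm{vol}\{r>\vartheta\})$. It is therefore minimized at the density $\theta$ of the boundary node.

We have $I(t)=h(\theta)+t\theta=\min_\vartheta[h(\vartheta)+t\vartheta]$. By Jensen's inequality $h$, and hence $I$, can only decrease from one level to the next. At the level of $c$ we have $U=\mathbf 1[t\ge V_c]$, and at the root $U=0$.

Consider one step, with nodes $a$ below, nodes $b$ above, and primes marking the upper level. On *both* levels use the lower level's $\theta$ to define
$$e=V(r-\theta)_+,\qquad q=V\phi_\theta(r),\qquad\text{so that } s^2=e^2+Vq .$$
Let $b^*$ be the upper boundary node, and let $\kappa_a$ be the probability of moving from $a$ to a node preceding $b^*$. Put
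$$h=\sum_ae_a,\quad u=\sum_{b\text{ small}}e_b,\quad\bar u=\sum_a\sum_{b\text{ small}}e_aS_{ab},\quad y=\sum_b\alpha_be_b,\quad\zeta=t\theta+y-I'(t).$$
Jensen's inequality gives $e_b\le\sum_ae_aS_{ab}$ and $q_b\le\sum_aq_aS_{ab}$. Finally define
$$P_t=\chi+\bar u(h-y)+u\zeta,\qquad N_t=\mathbf 1[b^*\text{ big}]\;\alpha_{b^*}\sum_ae_a^2S_{ab^*}\kappa_a ,$$
where $\chi=\sum q_aS_{ab}|t-V_a|$, summed over the pairs $(a,b)$ with exactly one big node.

**Lemma 3 (one step).** *We have $U-U'-\gamma_t\ge P_t-N_t$. Moreover*
$$P_t\ge\chi+\bar u\sum_{a,b}e_aS_{ab}(1-\alpha_b),\qquad P_t\ge u\,\big(I(t)-I'(t)\big). \tag{2}$$

*Proof.* Write $y=u_0+x$, where $x=\alpha_{b^*}e_{b^*}$ and $u_0$ comes from the nodes preceding $b^*$. We claim that $\zeta\ge0$ and
$$U'-t\sum_{b\text{ small}}q_b\ \le\ uy-u\zeta+xu_0\mathbf 1[b^*\text{ big}]. \tag{3}$$

Suppose $\theta'\le\theta$. Then $x=0$, $y=u$, and $\zeta=\int_{\theta'}^\theta(t-\mathrm{vol}'\{r>\vartheta\})\,d\vartheta\ge0$. Using $\vartheta=\theta$ in (1) would make the left side of (3) equal to $u^2$. Lowering $\vartheta$ to $\theta'$ reduces it by at least $2u\zeta$.

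Suppose $\eta=\theta'-\theta>0$, and let $\mu=\mu_{b^*}$. Then $\zeta=0$, $x=(t-\mu)\eta$ and $x\le t\eta\le y$. Replacing $\phi_\theta$ by $\phi_{\theta'}$ adds $2\eta e_b-\eta^2V_b$ to $q_b$ if $b$ precedes $b^*$, and at most $\eta e_b$ otherwise. So the left side of (3) is at most
$$(u_0-\mu\eta)^2+t(2\eta u_0-\mu\eta^2)+t\eta(u-u_0)=y^2+t\eta(u-y).$$
If $b^*$ is small, then $u\ge y$ and this is at most $uy$. If $b^*$ is big, it is at most $y^2+y(u-u_0)-x^2=uy+xu_0$. This proves (3).

Now $U=h^2+t\sum_{a\text{ small}}q_a$, and $e_a=0$ for big $a$. The terms of $U-U'-\gamma_t$ involving $q$ sum to at least
$$\sum_{a,b}q_aS_{ab}(t-V_a)\big(\mathbf 1[b\text{ big}]-\mathbf 1[a\text{ big}]\big)=\chi .$$
By (3), the remaining terms sum to at least
$$h\bar u-uy+u\zeta+\sum_a\sum_{b\text{ big}}e_aS_{ab}(h-e_a)-xu_0\mathbf 1[b^*\text{ big}].$$
We have $u\le\bar u$ and $x\le\alpha_{b^*}\sum_ae_aS_{ab^*}$. Also $u_0\le h-e_a+\kappa_ae_a$ for each $a$. These give the first assertion.

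For (2), use $h-y\ge\sum_{a,b}e_aS_{ab}(1-\alpha_b)$ and $h-y+\zeta=I(t)-I'(t)$. □

The defect $N_t$ can exceed $P_t$ at a single threshold. Slightly smaller thresholds repay it.

**Lemma 4 (averaging).** *If $\omega>0$ is nondecreasing and $\omega(16t)\le1.029\,\omega(t)$, then $\int_0^1\omega\,(P_t-1.01N_t)\,dt/t\ge0$.*

*Proof.* The defect vanishes outside the disjoint intervals $[\mu_b,V_b)$. Fix such an interval, on which $b^*=b$. A small node $a$ moves to a big one with probability at least $S_{ab}$. A big node $a$ moves to a small one with probability at least $\kappa_a$. Also $\bar u\ge\sum_ae_a\kappa_a$. So (2) and $s_a^2=e_a^2+V_aq_a$ give
$$P_t-1.01N_t\ge\sum_as_a^2S_{ab}\kappa_a\psi_a(t),\qquad\psi_a(t)=\min\Big\{\Big|1-\frac t{V_a}\Big|,\ 1-2.01\frac{t-\mu_b}{V_b}\Big\}.$$
Rescale so that $V_b=1$, and put $\mu=\mu_b$ and $\beta=0.503-\mu$. Then $\psi_a\ge-2.01(t-1+\beta)_+$, so we may assume $\beta>0$. On $[1-\beta,1]$ we have $1/t\le1+2.02(1-t)$. Hence the negative part of $\psi_a$ has $dt/t$-integral at most
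$$1.005\,\beta^2(1+2.02\beta/3)\le1.35\,\beta^2 .$$

Let $J=[(\mu+\frac14)e^{-2.5\beta},\ \mu+\frac14]$. This interval lies in $[\max(\mu,\frac1{16}),1]$, because
$$\ln\Big(1+\frac1{4\mu}\Big)\ge\frac2{8\mu+1}=\frac2{5.024-8\beta}\ge2.5\beta$$
and $e^{-2.5\beta}>\frac14$. On $J$ the second entry of $\psi_a$ is at least $0.98\beta$. For $x\le\frac12$, the set $\{|1-t/V_a|\le x\}$ has $dt/t$-measure $\ln\frac{1+x}{1-x}\le2.2x$. Therefore
$$\int_J\psi_a\frac{dt}t\ge\int_0^{0.98\beta}(2.5\beta-2.2x)\,dx\ge1.39\,\beta^2 .$$
The lemma follows from $1.39>1.029\cdot1.35$. □

For each step define the *slack* $Q_t=U-U'-\gamma_t+N_t\ge P_t\ge0$. Let $\Sigma_t$ be its sum over all steps. Summing Lemma 4 over the steps gives
$$\int_0^1\omega\,\Gamma_t\frac{dt}t\le\int_{V_c}^1\omega\frac{dt}t-\frac1{101}\int_0^1\omega\,\Sigma_t\frac{dt}t. \tag{4}$$

*Proof of Theorem 2.* Take $\omega\equiv1$ in (4). □

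### 4.2 REWARD AND PENALTY AT A GIVEN SCALE

For $v\in(0,1]$ let $\omega_v(t)=\min(1,t/v)^{1/100}$, which satisfies the hypothesis of Lemma 4. The *penalty* of $c$ at scale $v$ is
$$R_v(c)=\frac1{101}\int_0^1\omega_v\,\Sigma_t\frac{dt}t .$$

Write $f_{ab}=V_aS_{ab}$. For a vector $x\ge0$ on the level below $b$, put $r_a=x_a/V_a$ and $r_b=\sum_af_{ab}r_a/V_b$, and define
$$D_b(x)=\int_0^{\min(v,V_b)}\sum_af_{ab}\Big[(r_b-r_a)_+^2+\min(1,V_a/t)\,(r_a-r_b)_+^2\Big]dt. \tag{5}$$
This function is convex and homogeneous of degree two. The *reward* is $G_v(c)=\sum_bD_b(s^c)$, summed over nodes above the level of $c$. As $v$ grows, $G_v$ is nondecreasing and $R_v$ is nonincreasing.

**Proposition 1 (gain at scale $v$).** *For all $c$ and $v$,*
$$\Gamma(c)+\ln v+R_v(c)\le G_v(c)+101,\qquad G_v(c)\le1+4\ln_+(v/V_c).$$

*Proof.* Directly from its definition,
$$\gamma_t\le t\sum_{b\text{ big}}\sum_af_{ab}\min(1,V_a/t)\,r_a^2-t\sum_{a\text{ big}}V_ar_a^2 .$$
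Summing over the steps,
$$\Gamma_t\le t+t\sum_{b\text{ big}}\sum_af_{ab}\big[\min(1,V_a/t)\,r_a^2-2r_ar_b+r_b^2\big].$$
This bracket is at most the bracket in (5). So $\int(1-\omega_v)\Gamma_t\,dt/t\le1+G_v(c)$. Add (4), using $\int_0^1\omega_v\,dt/t=100-\ln v$. This proves the first inequality.

A big node $b$ has $r_b\le1/t$. The bracket in (5) is then at most
$$(r_a-r_b)^2-(r_a-2/t)_+^2 ,$$
which is the Bregman divergence of $\phi_{2/t}$. Indeed, for $r_a>2/t$ this divergence is at least $(r_a-r_b)/t$, while $V_ar_a\le1$. The $f$-weighted divergences telescope to at most $V_c\phi_{2/t}(1/V_c)\le\min(1/V_c,4/t)$. Integrate over $t\le v$. □

## 5 LARGE REWARDS ARE RARE

**Lemma 5 (reward tail).** *For a walker from any node, any $v\le1$ and any $\lambda\ge1$,*
$$\mathbb E\sum_l\Delta M_l\,\mathbf 1[M_l\le2v,\ G_v(X_l)>\lambda]\le Cv\lambda^{-12}.$$

*Proof.* Let $\mathcal B_\lambda=\{c:G_v(c)>\lambda\}$. By Proposition 1, its nodes have volume at most $ve^{-(\lambda-1)/4}$. For $b$ on level $l$, define
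$$\nu(b)=\mathbb E[\Delta M_le^{-M_l/v};X_l=b],\qquad\nu^+(b)=\mathbb E[\Delta M_le^{-M_{l-1}/v};X_l=b].$$
Comparison with $\int e^{-x/v}dx$ gives $\sum_b\nu(b)\le v$ and $\sum_b\min(1,v/V_b)\,\nu^+(b)\le3v$. Also $\nu^+\le3\nu$ on $\mathcal B_\lambda$. It suffices to prove $\nu(\mathcal B_\lambda)\le Cv\lambda^{-12}$.

*Step 1: an invariance.* For a matrix $B$ indexed by the level below $b$, put
$$\Lambda_b(B)=\sum_{a,a'}S_{ab}S_{a'b}\big(B_{aa}V_{a'}/V_a-B_{aa'}\big).$$
Then $\Lambda_b(xy^\top)$ is a symmetric bilinear form that vanishes at $y=V$. Its quadratic form is $\Lambda_b[x]=V_b\sum_af_{ab}(r_a-r_b)^2\ge D_b(x)$.

Let $Z$ be an independent stationary walker, and let $B_{aa'}=\mathbb E[e^{-M_l/v};X_l=a,Z_l=a']$. Then $\Lambda_b(B)=0$. Split $B$ according to whether $X$ and $Z$ have met. The part where they have not met has zero diagonal and contributes $-\nu^+(b)$. So the other part contributes $\nu^+(b)$.

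That other part equals
$$\mathbb E\sum_{k\le l}\Delta M_k\,e^{-M_k/v}\,(s^{X_k}-y)(s^{X_k})^\top,$$
where $y_a=\mathbb E[1-e^{-(M_l-M_k)/v};\,X_l=a\mid X_{\le k}]$.

Lemma 2 gives $y_a\le V_a/v$. The increments $y_b-(yS)_b$ are nonnegative and have total at most $1$ over all levels. Telescoping,
$$\sum_b\frac{\Lambda_b[y]}{V_b}\le\sum_b\frac{y_b^2-(yS)_b^2}{V_b}\le\frac2v .$$
Positive semidefiniteness gives $\Lambda_b((s-y)s^\top)\ge\frac12\Lambda_b[s]-\frac12\Lambda_b[y]$. Writing $\Lambda^v(c)=\sum_b\min(1,v/V_b)\Lambda_b[s^c]$, we obtain
$$\sum_c\nu(c)\sum_{b\in\mathcal B_\lambda}\Lambda_b[s^c]\le6\nu(\mathcal B_\lambda)+Cve^{-\lambda/4},\qquad\sum_c\nu(c)\Lambda^v(c)\le Cv. \tag{6}$$

*Step 2: stopping.* Take $c\in\mathcal B_\lambda$. Let $p_z$ be the probability that $z$ is the first node outside $\mathcal B_\lambda$ visited by a walker from $c$. Write $s^c=x+\sum_zp_zs^z$, where $x$ is the mass that has not yet left. By convexity and homogeneity,
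$$G_v(c)\le\sum_{b\in\mathcal B_\lambda}\Lambda_b[s^c]+2\lambda+2\sum_{b\notin\mathcal B_\lambda}D_b(x).$$
For $b\notin\mathcal B_\lambda$, formula (5) gives
$$D_b(x)\le p_b^2+\sum_ax_a^2S_{ab}\Big(1+\ln_+\frac{\min(v,V_b)}{V_a}\Big).$$
The exit probabilities $x_aS_{ab}$ sum to $1$. Use $x_a\ln_+\xi\le\ln(1+s^c_a\xi)$ and Jensen's inequality. With $r=s^c/V$, this gives
$$\sum_{b\notin\mathcal B_\lambda}D_b(x)\le2+\ln\Big(1+\sum_a\sum_{b\notin\mathcal B_\lambda}x_aS_{ab}\min(v,V_b)\,r_a\Big)\le2+\ln\big(3+4\Lambda^v(c)\big).$$
In the last step, the pairs with $r_a\le2r_b$ contribute at most $2$. The other pairs satisfy $x_aS_{ab}r_a\le4f_{ab}(r_a-r_b)^2$.

So for large $\lambda$, each $c\in\mathcal B_{4\lambda}$ has either $\sum_{b\in\mathcal B_\lambda}\Lambda_b[s^c]\ge\lambda$ or $\Lambda^v(c)\ge e^{\lambda/4}$. By (6),
$$\nu(\mathcal B_{4\lambda})\le\frac6\lambda\,\nu(\mathcal B_\lambda)+Cve^{-\lambda/4}.$$
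Iterating from a large absolute constant gives decay faster than any fixed power. □

For $\lambda\ge3$, call a node set $\mathcal C$ *$(v,\lambda)$-deep* if $G_{v'}(c)>\frac13(\lambda+\ln(v'/v))$ for all $c\in\mathcal C$ and all $v'\in[v,1]$.

**Proposition 2 (meeting tail).** *Let $\mathcal C$ be $(v,\lambda)$-deep, and let $X,Y$ be independent walkers started on the same level.*

*(a)* $\Pr(X_\tau\in\mathcal C,\ M^X_\tau\ge v)\le C\lambda^{-11}$.

*(b) If $Y$ starts from a measure of total at most $1$ that is bounded by $V/v$, then* $\Pr(X_\tau\in\mathcal C)\le C\lambda^{-11}$.

*Proof.* (a) Suppose that at level $\tau$ the union of the paths has capacity in $[v',2v')$, where $v'=2^nv$. Then $M^{X|Y}_\tau$ or $M^{Y|X}_\tau$ is at least $v'/2$. By Lemmas 2 and 5, the first alternative occurs together with $X_\tau\in\mathcal C$ with probability at most
$$\frac2{v'}\,\mathbb E\sum_l\Delta M^Y_l\,\mathbf 1[M_l^Y\le2v',\ Y_l\in\mathcal C]\le C(\lambda+n)^{-12}.$$
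The second alternative is symmetric. Sum over $n\ge0$.

(b) Here $\Pr(\tau=l\mid X)\le\Delta M^X_l/v$. Use Lemma 5 when $M^X_\tau<v$, and part (a) otherwise. □

Call a walker *light at scale $v$* if, at some level, $M_l\in[v/2,2v)$ and $V_{X_l}\le v/100$. This never happens in a hard tree, where $M_l=V_{X_l}$.

**Proposition 3 (few light scales).** *If $V_c\le v/100$, the expected number of dyadic scales $v'\ge v$ at which a walker from $c$ is light is at most $C(1+R_v(c))$.* (Proof: Appendix A.)

## 6 SUMMING OVER THE EDGES

Capacity is an expected volume, and the realized volume may be much smaller. The next lemma controls this discrepancy.

**Lemma 6 (small subtrees on paths of large capacity).** *Let $\mathrm{cap}(\mathcal X)\le v/2$. In a rounding $T_0$, call a leaf special if its path visits $\mathcal X$, first at a node $b$ with $W(b)\le w$, and has capacity at least $v$ up to $b$. The expected total degree of the special leaves is at most $2w\,\mathrm{cap}(\mathcal X)/v$.*

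*Proof.* Fix a leaf $k$, and let an independent stationary walker $Z$ first meet the path of $k$ at level $j$. Follow $Z$ up to level $j$, and the path of $k$ afterwards. Let $\mathcal E_k$ be the event that this spliced path visits $\mathcal X$, first at a node $b$ of level at least $j$ with $W(b)\le w$. If $k$ is special, then $\Pr(\mathcal E_k\mid T_0)\ge v-\mathrm{cap}(\mathcal X)\ge v/2$.

Now generate the same objects in another order. Draw the spliced path $Z'$, which is a stationary walker, and an independent rounding $T_1$. Let $j_k$ be the first level at which the $T_1$-path of $k$ meets $Z'$. Obtain $T_0$ by overwriting $T_1$ along $Z'$ from level $j_k$ on. By the Markov property at $j_k$, the joint law is unchanged.

Use the same $Z'$ and $T_1$ for all $k$. The node $b$ is then common to all $k$. On $\mathcal E_k$, the leaves $k'$ with $j_k\le j_{k'}\le\mathrm{level}(b)$ lie under $b$, so they have total degree at most $w$. Apply this to the $k$ with smallest $j_k$ for which $\mathcal E_k$ holds. We get $\sum_kd_k\mathbf 1[\mathcal E_k]\le w\,\mathbf 1[Z'\text{ visits }\mathcal X]$. Take expectations. □

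*Proof of Theorem 1.* In Lemma 1, let $T$ be $T_0$ overwritten along $X$ only. Then $T$ is a rounding independent of $(i,j,Y)$, and $X$ is the path of $i$ in $T$. Write $W_l$ for $W(X_l)$ in $T$. The volume $W^*$ is at most $W_\tau$ plus its analogue for $Y$. Since $A$ is symmetric,
$$H_{\rm mul}-H_{\rm bil}\le\ln2+2\,\mathbb E\big(\ln W_\tau+\Gamma(X_\tau)\big)_+ .$$
For a large power of two $K$ and dyadic $w$, let
$$\mathcal C_w=\{c:\ \ln w+\Gamma(c)\ge0,\quad K\le\ln w+\Gamma(c)+R_w(c)<2K\}.$$
We will prove
$$\sum_w\Pr\big(w/2<W_\tau\le w,\ X_\tau\in\mathcal C_w\big)\le CK^{-2}. \tag{7}$$
Multiplying by $2K$ and summing over $K$ then proves the theorem.

*Properties of $\mathcal C_w$.* Put $\varepsilon=K^{-3}$. For large $K$:

- **(i)** Each node lies in at most $4K$ of the sets $\mathcal C_w$.
- **(ii)** $\mathcal C_w$ is $(v,\,K+\ln(v/w))$-deep for every $v\ge we^{-K/4}$.
- **(iii)** Each $c\in\mathcal C_w$ has $V_c\le\varepsilon w/100$, and $R_v(c)\le K^2$ for all $v\ge\varepsilon w$.

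Property (i) holds because $0\le\ln w+\Gamma(c)<2K$. For (ii), Proposition 1 and monotonicity give $G_v\ge K+\ln(v/w)-101$ when $v\le w$. When $v\ge w$ they give $G_v\ge\max\{K,\ln(v/w)\}-101$. Property (iii) follows from the upper bound on $G_w$ and from $\omega_v\le\varepsilon^{-1/100}\omega_w$.

*Flags.* A path from a leaf is *flagged at the dyadic scale $v$* at its first node $c$ where its capacity lies in $[v,2v)$, $V_c\le v/100$ and $R_v(c)\le K^2$. Let $m_v$ be the probability that a stationary walker is flagged at scale $v$.

Restart the walker at its first flag, say at scale $v_0$. A later flag at a scale $v\ge4v_0$ makes the restarted walker light at scale $v$. Proposition 3 therefore gives
$$\sum_vm_v\le CK^2. \tag{8}$$

On the event in (7), consider a leaf under $X_\tau$ whose path up to level $\tau$ has capacity in $[v,2v)$, with $v$ dyadic. Give it type I if $v<\varepsilon w$. Otherwise, by (iii), it is flagged at scale $v$ by level $\tau$. Give it type II if this flag occurs on $X$, and type III if it occurs before the leaf's path joins $X$. Some type has total degree at least $w/6$. We bound the three contributions to (7).

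*Type I.* Such a leaf joins $X$ within the longest segment of $X$ that ends at level $\tau$ and has capacity below $\varepsilon w$. Given $X$ and $Y$, these leaves have expected total degree at most $\varepsilon w$. By Markov's inequality and (i), the contribution is at most $6\varepsilon\cdot4K=24K^{-2}$.

*Type II.* Let $F(a)$ be the total degree of the leaves whose path is flagged at the node $a$. Leaves flagged on $X$ while $W_l\le w/12$ have total degree at most $w/12$. Hence in this case
$$\sum_{l\le\tau}F(X_l)\,\mathbf 1[w/12<W_l\le w]\ge w/12 .$$
Fix a node $a$ and condition on the parents of all nodes below its level. This determines $F(a)$, $W(a)$ and the leaves under $a$. On the event that $X$ visits $a$, the position of $Y$ on that level has the measure
$$\sum_{i\text{ under }a}\ \sum_jA_{ij}\,s^j .$$
This measure has total $W(a)$, and it is bounded by $V$ because $\sum_iA_{ij}=d_j$.

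Suppose $W(a)\le w$. Divide the measure by $w$ and apply Proposition 2(b) with (ii). The probability that $X$ visits $a$ no later than $\tau$ and that $X_\tau\in\mathcal C_w$ is at most $CwK^{-11}$. Each $a$ is counted for at most four values of $w$. By Markov's inequality and (8), the contribution is at most
$$CK^{-11}\,\mathbb E\sum_aF(a)=CK^{-11}\sum_vm_v\le CK^{-9}.$$

*Type III.* Fix $v=2^n\varepsilon w$ with $n\ge0$. Consider the leaves that join $X$ at a level $l'\le l$ with $W_{l'}\le w$, having been flagged at scale $v$ below $l'$. Let $wp_l$ be their expected total degree given $X$.

The process $p_l$ is nondecreasing, is at most $1$, and depends only on $X_{\le l}$. For any fixed leaf, the leaves that join it at a node of rounded volume at most $w$ have total degree at most $w$. Since $i$ has law $d$, this gives $\mathbb E\,p_L\le m_v$. By Markov's inequality, the contribution is at most
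$$6\sum_{w}\sum_{n\ge0}\mathbb E[p_\tau;\,X_\tau\in\mathcal C_w].$$

Put $\eta_n=\varepsilon/(n+1)^2$. By (i), the part where $p_\tau<2\eta_n$ totals at most $CK^{-2}$.

For the rest, let $\rho$ be the first level with $p_\rho\ge\eta_n$. This stopping time is finite with probability at most $m_v/\eta_n$. If $p_\tau\ge2\eta_n$, then $\rho\le\tau$, and the segment $\mathcal X=\{X_\rho,\dots,X_\tau\}$ satisfies
$$\eta_n\le p_\tau-p_{\rho-1}\le2\,\mathrm{cap}(\mathcal X)/v .$$
The last inequality is trivial if $\mathrm{cap}(\mathcal X)>v/2$. Otherwise it follows from Lemma 6, applied to $T_0$ given $X$ and $Y$. Every leaf counted in $p_\tau-p_{\rho-1}$ is special, because overwriting along $X$ only increases the rounded volumes on $X$.

Restart both walkers at level $\rho$ and apply Proposition 2(a) at scale $\eta_nv/2$. For large $K$, property (ii) applies at this scale with $\lambda\ge(K+n)/2$. The remaining contribution is at most
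$$C\sum_{n\ge0}\frac{(K+n)^{-11}}{\eta_n}\sum_vm_v\le CK^{-3}.$$
This proves (7). □

## 7 RELATED WORK

The closest work is Anonymous (2027). It compares the plug-in with the multilinear extension at two levels, proves looseness and derives the multi-level floor. Its upper bounds concern two levels and need either nearly hard assignments or an unproved conjecture. The guarantees of Sun et al. (2024; 2025) cover any height but assume nearly binary assignments. We know of no earlier unconditional additive guarantee for the multi-level relaxation.

The lowest-common-ancestor form of SE is due to Pan et al. (2021). Zügner et al. (2022) model soft hierarchies as Markov chains. Kollovieh et al. (2024) show that expected hierarchical scores have the discrete optima, whereas some relaxed scores do not. Chami et al. (2020) and Zeng et al. (2026) study hyperbolic relaxations, which lie outside our analysis.

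Several tools are borrowed. The function $I$ is the curve of Lovász and Simonovits (1990), and $\phi_\vartheta$ is the loss of Huber (1964). Exchanging paths at a meeting is classical (Karlin and McGregor, 1959). The recursion in Lemma 5 follows the good-$\lambda$ method of Burkholder and Gundy (1970).

## 8 LIMITATIONS

(1) The constant produced by our proof is very large, and Theorem 3 is the useful bound at practical heights. The best constant remains open. (2) The results concern objective values and independent rounding. They do not show that gradient descent finds a good soft tree, or that argmax rounding is safe. (3) We treat SE on undirected graphs only.

## A PROOF OF PROPOSITION 3

We use the notation of §4. For $100V_c\le v\le\frac1{10}$, let
$$\sigma=\int_{v/200}^{3v}\Sigma_{t'}\frac{dt'}{t'}=\sum_l\sigma_l ,$$
where $\sigma_l$ is the contribution of the step leaving level $l$. We show that the walker is light at scale $v$ with probability at most $C\sigma$.

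This implies the proposition. The windows of different dyadic scales overlap boundedly, the weight defining the penalty is at least $0.9$ on them, and only four dyadic scales exceed $\frac1{10}$.

We may assume that $\sigma$ is below a small absolute constant. Choose $t\in[v/40,v/20]$ with $\Sigma_t\le2\sigma$. We will find a single path that carries all but $C\sigma$ of the mass through this scale.

**Step 1: the density is nearly flat.** For $x\in[t/2,2t]$, at every level,
$$I(x)\ge0.999\ \Rightarrow\ I(1.01x)\ge1-C_1\sigma, \tag{9}$$
$$I(x)\le0.999\ \Rightarrow\ h(1.01/x)\le C\sigma, \tag{10}$$
where $C_1$ is an absolute constant.

For (9), take a threshold $t'\in[1.005x,1.01x]$ and any earlier step. Concavity of $I$ gives $\theta\le0.001/(t'-x)\le0.2/x$. A node of volume above $t'$ has at least $1/201$ of its volume outside the first $x$ units. So such nodes have total mass at most $0.201$, and $u\ge0.999-0.201-0.2>\frac12$. Initially $I(t')=1$, so (2) gives $1-I(t')\le2\Sigma_{t'}$. Average over $t'$.

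For (10), take $t'\in[x/1.01,x]$. If $V_c>t'$, then $h(1/t')=0$. Otherwise $I(t')$ has dropped by at least $0.001$. In each earlier step, $u$ was at least the present value of $h(1/t')$. This is because $\theta\le1/t'$ and nodes of density above $1/t'$ are small. So (2) gives $h(1.01/x)\le1000\,\Sigma_{t'}$. Average again.

**Step 2: a dominant node rarely splits.** Let $z$ be on level $l$, with $s_z\ge0.99$ and $V_z<2v$. We claim that
$$\sum S_{zb}S_{zb'}\le C\sigma_l, \tag{11}$$
where the sum is over $b\ne b'$ with $V_b\le V_{b'}$, $V_b<2v$ and $\max(V_z,V_{b'})\ge t/2$.

For such a pair put $x=\max(V_z,V_b,t/4)$. At thresholds $t'\ge1.1V_z$ we have $\theta\le0.01/(t'-V_z)$, so $e_z\ge0.89$. There are three cases. In the last two, the conditions on the pair force $x>t/4$.

- If $V_{b'}\ge1.3x$, take $t'\in[1.1x,1.2x]$. Then $b$ is small and $\alpha_{b'}\le\frac{12}{13}$.
- If $V_{b'}<1.3x$ and $V_b>0.8x$, take $t'\in[1.3x,1.4x]$. Both nodes are small, and one has $\alpha\le\frac78$.
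- If $V_{b'}<1.3x$ and $V_b\le0.8x$, then $x=V_z$. Take $t'\in[0.8x,0.9x]$. The pair $(z,b)$ contributes at least $0.1s_z^2S_{zb}$ to $\chi$.

At each $t'$, the first bound in (2) therefore dominates a constant times the sum of $S_{zb}S_{zb'}$ over the pairs using $t'$. Integrating proves (11).

From now on, "big" and "small" refer to $t$. Suppose that $V_z\ge t/2$, or that $z$ moves to a big node with probability at least $0.8$. In the latter case (11) shows that it moves to a small node with probability at most $C\sigma_l$. In both cases,
$$\sum_{b:\,V_b<2v}S_{zb}(1-S_{zb})\le C\sigma_l. \tag{12}$$

**Step 3: a dominant node exists.** Put $\kappa=100C_1\sigma$. Suppose that up to some level all big nodes have mass at most $\kappa$ and $I(1.1t)\ge0.999$. We first show that the sum of $\gamma_t$ up to that level is at most $C\sigma$.

Define $e$ and $q$ using the fixed value $\kappa/t$ in place of $\theta$, so that big nodes have $e=0$. In each step, $\gamma_t$ is at most the decrease of $h(\kappa/t)+t\sum_{\rm small}q$. The $q$-terms are handled as in Lemma 3, and the $e$-terms by $e_a^2\le e_a$. This quantity starts at most $1+2\kappa$ and ends at least $I(2t)-2\kappa$. Now apply (9).

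Let $l+1$ be the first level at which $I(t)<0.999$ or some big node has mass above $\kappa$. The potential (1) starts at $1$, and $U-U'-\gamma_t\le Q_t$ in every step. By the preceding paragraph, the step from $l$ to $l+1$ satisfies
$$\gamma_t+U'\ge1-C\sigma. \tag{13}$$
Let $z$ have the largest mass on level $l$, and let $\beta$ be the total mass of the big nodes on level $l+1$. Then $\gamma_t\le s_z\beta$. From $\phi_\vartheta(r)\le\vartheta(r+(r-\vartheta)_+)$ we get, for every $\vartheta$,
$$U'\le h'(\vartheta)^2+t\vartheta\big(1-\beta+h'(\vartheta)\big). \tag{14}$$
At $\vartheta=\theta'$ this gives $U'\le I'(t)$. Define $\mu$ by $I'(\mu)=0.999$.

*Case $\mu\ge1.1t$.* Use (10) at $x=1.1t$, and (14) at $\vartheta=1.01/x$. Then $U'\le C\sigma+0.92(1-\beta)$. By (13), both $\beta$ and $s_z$ are at least $1-C\sigma$.

*Case $\mu<1.1t$.* Some big node $b$ on level $l+1$ has mass above $\kappa$. Otherwise the bound on the sum of $\gamma_t$ would include this step and give $U'\ge1-C\sigma$, contradicting $U'\le I'(t)<0.999$.

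Put $x=\max(\mu,t/2)$. By (9), at least $99\%$ of $b$ lies in the first $1.01x$ units of volume. So $0.99t\le1.01x$, which forces $x=\mu$. For $\vartheta=1.01/x$ we have $t\vartheta\le1.04$, and $h'(\vartheta)\le C\sigma$ by (10). The rest of those $1.01x$ units has mass at most
$$C\sigma+\vartheta(1.01x-0.99t)\le C\sigma+0.112 .$$
Hence $\beta\ge0.88$.

In both cases, therefore,
$$\beta\ge0.88,\qquad U'\le C\sigma+1.04(1-\beta).$$
With (13) this gives $\delta:=1-s_z\le0.01$. In particular $z$ is small, and it moves to a big node with probability at least $0.8$. Step 2 gives $1-\beta\le\delta+C\sigma$. Also $\gamma_t\le(1-\delta)^2+\delta^2\le1-1.9\delta$. Substituting both bounds into (13) yields $\delta\le C\sigma$.

**Step 4: following the dominant node.** By (12), one of two things holds at $z$:

- with probability at least $1-C\sigma_l$, the walker moves to a node of volume at least $2v$;
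- with probability at least $1-C\sigma_l$, it moves to one particular node of volume below $2v$.

In the second case, repeat the argument at that node. The total probability lost along this path is at most $C\sum_l\sigma_l=C\sigma$. The first successor of $z$ is big. So all successors have mass at least $0.99$ and volume at least $t/2$, and (12) keeps applying.

Thus, with probability at least $1-C\sigma$, the walker visits $z$ and then stays at volumes at least $t/2>v/100$ until it reaches volume at least $2v$. From then on its capacity is at least $2v$. It can then be light at scale $v$ only if $M_l\ge v/2$ already at $z$.

Lemma 2 gives $\mathbb E[M_l-V_z;\,X_l=z]\le\delta V_z$. Since $M_l\ge V_z$ on this event and $V_z\le v/20$, Markov's inequality gives $\Pr(X_l=z,\ M_l\ge v/2)\le\delta\le C\sigma$. □
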